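# UCB Cascade Q-learning: Minimax regret when only $Q^\star$ is stationary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce UCBCQ, Upper Confidence Bound Cascade Q-learning, for episodic environments that have no fixed transition model. Rewards and transitions may change in every episode, react to the agent's policies, and depend on a hidden state. The optimal Q-function is assumed to be one fixed function of the observed state and action. With horizon $H$, $S$ observed states, $A$ actions and $T$ episodes, UCBCQ runs in polynomial time and has regret $\tilde O(\sqrt{H^3SAT}+H^4(SA)^{3/2})$. Neither term depends on the number of hidden states or on how much the environment changes. The first term matches the lower bound for a single, fully observed MDP. Thus, for $T\ge H^5S^2A^2$, *neither stationarity nor the Markov property improves the minimax regret* by more than logarithmic factors. In contrast, the momentum correction that makes Q-learning optimal in a fixed MDP suffers linear regret here.

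## 1 Introduction

| Algorithm | Regret, up to logarithms | Environment |
|---|---|---|
| UCBVI (Azar et al., 2017) | $\sqrt{H^3SAT}+H^3S^2A$ | fixed MDP |
| OptQL (Jin et al., 2018) | $\sqrt{H^4SAT}+H^{9/2}(SA)^{3/2}$ | fixed MDP |
| UCBMQ (Ménard et al., 2021) | $\sqrt{H^3SAT}+H^4SA$ | fixed MDP |
| MVP (Zhang et al., 2024) | $\sqrt{H^3SAT}$ | fixed MDP |
| AQ-UCB (Dong et al., 2019) | $\sqrt{H^5SAT}$ | fixed MDP, aggregated states |
| **UCBCQ (this paper)** | $\sqrt{H^3SAT}+H^4(SA)^{3/2}$ | **only $Q^\star$ is fixed** |

*Table 1: Regret bounds and the environments for which they are proved.*

In episodic reinforcement learning, an agent plays $T$ episodes of $H$ steps and tries to earn almost as much as an optimal policy. The shortfall is its regret. In a fixed Markov decision process (MDP) with $S$ states and $A$ actions, the lower bound is $\Omega(\sqrt{H^3SAT})$ (Jin et al., 2018; Domingues et al., 2021). Up to logarithms and lower-order terms, it is attained by model-based algorithms (Azar et al., 2017; Zhang et al., 2024) and by variants of Q-learning (Zhang et al., 2020; Ménard et al., 2021; Li et al., 2021).

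These optimal guarantees rely on every visit to a state-action pair drawing from the same transition law. That fails if the environment drifts. It also fails if the state is a summary of a richer one, because the law of the next summary then depends on the policy that led to the current one.

Plain Q-learning needs much less. It is enough that the summary determines the optimal Q-values, a condition studied by Li et al. (2006), Hutter (2014), and Majeed and Hutter (2018). Under it, Dong et al. (2019) prove a regret of order $\sqrt{H^5SAT}$ and leave a gap of a factor $H$ to the lower bound. They also allow approximate aggregation and aggregation of state-action pairs.

Q-learning owes this robustness to *forgetting*. Its estimate rests on the latest $1/H$ fraction of the samples, which costs a factor $\sqrt H$ even with Bernstein bonuses. Ménard et al. (2021) recover this factor with a momentum term that uses new transitions to repair old targets. The repair is justified only if old and new transitions have the same law. It is therefore natural to ask whether the cost of forgetting must be paid when there is no model to remember.

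We show that it need not be paid. UCBCQ forgets old targets, but keeps the *linear equations* that old data impose on $(Q^\star,V^\star)$. These equations stay true whatever the dynamics do, and a regression on them removes most of the noise from the recent targets. Optimism requires every fitted value to be accurate, although the design depends on past noise. We ensure this with a cascade of logarithmically many holdout samples.

Our contributions are the following.

- We prove a regret bound $\tilde O(\sqrt{H^3SAT}+H^4(SA)^{3/2})$ for changing environments that share their optimal Q-function. This determines their minimax regret for $T\ge H^5S^2A^2$.
- For exact state aggregation, this closes the gap left by Dong et al. (2019), with no dependence on the underlying state space even in the second-order term.
- We show that UCBMQ has linear regret on a sequence of deterministic two-state MDPs with a common $Q^\star$.

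## 2 Setting

Let $\mathcal S$ and $\mathcal A$ be the sets of observed states and actions, of sizes $S$ and $A$. A trajectory is a sequence $(s_h,a_h,r_h)_{h\in[H]}$ with $r_h\in[0,1]$, followed by a fixed state $s_{H+1}$.

**Policy & value functions.** A policy is a collection of maps $\pi_h:\mathcal S\to\mathcal A$. There are unknown functions $Q^\star_h:\mathcal S\times\mathcal A\to[0,H-h+1]$. We set $V_h^\star(s)=\max_aQ^\star_h(s,a)$ and $V^\star_{H+1}=0$. A law on trajectories is *consistent* if, for all $h$,
$$\mathbb E\big[r_h+V^\star_{h+1}(s_{h+1})\,\big|\,s_1,a_1,r_1,\dots,s_h,a_h\big]=Q_h^\star(s_h,a_h).\tag{1}$$

**Learning problem.** An environment assigns to every $t$ and every sequence of policies $\pi^1,\dots,\pi^t$ a consistent law under which $a_h=\pi_h^t(s_h)$. The agent chooses $\pi^t$ from its past observations, and then observes a fresh trajectory $(s_h^t,a_h^t,r_h^t)_h$ from this law. We write $\mathbb E_t$ for the expectation over that trajectory. The environment may thus adapt to the policies, but it has no other access to past trajectories.

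By the Bellman equation, this model includes the following cases and their combinations.

1. Any sequence of tabular MDPs and initial states with the same optimal Q-function.
2. An MDP on an arbitrary hidden state space, where the agent sees a function $s_h$ of the hidden state that determines the optimal Q-values. Taking the history as the hidden state covers non-Markov environments.

**Regret.** With $\Delta_h^t=V^\star_h(s_h^t)-Q^\star_h(s_h^t,a_h^t)$, the regret is
$$R^T=\sum_{t=1}^T\mathbb E_t\Big[V_1^\star(s_1^t)-\sum_hr_h^t\Big]=\sum_{t=1}^T\mathbb E_t\sum_h\Delta_h^t,$$
where the second equality follows from (1). In both cases above, it compares the agent with an optimal policy of each episode's MDP.

**Notation.** Let $\theta_h=(Q_h^\star,V^\star_{h+1})\in\mathbb R^{SA+S}$, and denote the canonical basis vectors by $e_{s,a}$ and $e_{s'}$. The agent may know a subspace $\Theta_h\ni\theta_h$ of dimension at most $d$, where $d\geq 1$. Without such knowledge, $\Theta_h$ is the whole space and $d=SA+S$.

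## 3 UCBCQ algorithm

### 3.1 Intuition

This subsection is informal and ignores logarithms. As in Zhang et al. (2020), we group the visits to each triple $(h,s,a)$ into *stages* whose lengths grow by a factor $1+1/H$. For a stage $i$ with a set $N_i$ of $n_i$ visits, define
$$\rho_i=\sum_{t\in N_i}\big(Q_h^\star(s,a)-V_{h+1}^\star(s_{h+1}^t)\big).$$
Suppose $|\hat\rho_i-\rho_i|\le b_i$ and $\overline V\ge V^\star$. Then $\big(\hat\rho_i+b_i+\sum_{t\in N_i}\overline V(s^t_{h+1})\big)/n_i$ is an upper bound on $Q^\star_h(s,a)$. Acting greedily on these bounds gives a regret of order $\sum_ib_i$.

Q-learning estimates $\rho_i$ by the total reward of the stage. There are $H^2SA$ stages, with total variance $H^2T$, so this leads to $\sqrt{H^4SAT}$.

However, the $HSA$ numbers $\rho_i$ at step $h$ are known linear functions of $\theta_h$. Projecting their estimates onto a space of dimension $d$ should give $\sum_ib_i\approx\sqrt{Hd\cdot H^2T}$, which is the optimal rate. There are two obstacles.

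First, the coefficients of $\rho_i$ depend on the observed next states, which are correlated with the noise. We therefore read the coefficients from some episodes and the temporal differences from others. The mismatch involves only the errors of the current value estimates, and affects only the second-order term.

Second, the noise influences the policies, and hence the later coefficients. Under such adaptive designs, a confidence interval for a single fitted value can require an extra factor $\sqrt d$ (Lattimore, 2023). We keep $L$ copies $y^1,\dots,y^L$ of the responses and write
$$y^L=y^1+(y^2-y^1)+\dots+(y^L-y^{L-1}).$$
Each difference is replaced by an approximation, corrected only when it is far off. If the deep levels are rarely corrected, their noise has little influence on the design, so the next levels are corrected even more rarely. With high probability the last level is never corrected. The algorithm then tracks the fit of $y^L$ while $y^L$ has no effect on the design.

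### 3.2 Algorithm

For $\delta\in(0,1)$, set
$$L=\lceil40\log(2HSAT/\delta)\rceil,\qquad M=HSAL,\qquad F=20H^4ML^2,\qquad\tau=6L.$$

**Tables.** We initialize $\underline Q_h=0$ and $\overline Q_h=H-h+1$. Their maxima over actions are $\underline V_h$ and $\overline V_h$, and both vanish at step $H+1$. A superscript $t$ refers to the start of episode $t$. Define
$$D_h^t=r_h^t+\overline V^t_{h+1}(s^t_{h+1})-\overline Q_h^t(s_h^t,a_h^t),\qquad G_h^t=(\overline Q_h^t-\underline Q_h^t)(s_h^t,a_h^t),\qquad G^t_{H+1}=0.$$

**Labels and stages.** Each episode receives an independent uniform label $\ell_t\in\{0,\dots,L\}$. Episodes with label $0$ are *lead* episodes.

Each triple $(h,s,a)$ cuts time into consecutive intervals, its stages. A stage ends once it contains a prescribed number of lead visits to the triple. This number is $H$ for the first stage, and $n+\lfloor n/H\rfloor$ after a stage with $n$ lead visits.

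We number all completed stages in order of completion, breaking ties by $h$. There are at most $HM$ of them (Lemma 2). For a stage $i$ of the triple $(h,s,a)$, let $N_i^j$ be its episodes with label $j$ that visit the triple, and let $n_i=|N_i^0|$. Set
$$\phi_i=\sum_{t\in N_i^0}(e_{s,a}-e_{s^t_{h+1}}),\qquad\rho_i=\langle\phi_i,\theta_h\rangle.$$

**Regression.** The variance proxy and the responses of stage $i$ are
$$W_i=F+12L\sum_{t\in N_i^0}\Big((D_h^t)^2+M(G_h^t)^2+M(G^t_{h+1})^2\Big),\tag{2}$$
$$y_i^j=\frac1{\sqrt{W_i}}\Big(\sum_{t\in N_i^0}(r_h^t-D_h^t)+\sum_{t\in N_i^j}D_h^t\Big),\qquad j\in[L].\tag{3}$$
Let $\psi_i$ be the orthogonal projection of $\phi_i/\sqrt{W_i}$ on $\Theta_h$. With $k$ ranging over the stages $k\le i$ at step $h$, set
$$\Lambda_i=\frac{I}{2SAH^2}+\sum_k\psi_k\psi_k^\top,\qquad w_{ik}=\psi_i^\top\Lambda_i^{-1}\psi_k.\tag{4}$$
The other coordinates of $w_i\in\mathbb R^{HM}$ are zero. Let $u_i=w_i/\|w_i\|$, with $u_i=0$ if $w_i=0$.

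**Cascade.** For $j\in[L-1]$, let $x^j=y^{j+1}-y^j$. We keep a vector $c^j\in\mathbb R^{HM}$, initially zero. At the end of stage $i$ we perform
$$m_i^j=\operatorname{trunc}\big(\langle u_i,x^j-c^j\rangle/\tau\big),\qquad c^j\leftarrow c^j+\tau m_i^ju_i,\tag{5}$$
where trunc rounds toward zero. Only coordinates $k\le i$ are involved.

**Update.** Let $(\hat\rho_i,b_i)$ be whichever of the following pairs has the smaller second entry:
$$\Big(\sqrt{W_i}\,\big\langle w_i,\,y^1+\textstyle\sum_jc^j\big\rangle,\ \ 6L^2\sqrt{W_iw_{ii}}\Big),\qquad\Big(\sum_{t\in N_i^0}r_h^t,\ \ H\sqrt{2Ln_i}\Big).\tag{6}$$
The new values of $\overline Q_h(s,a)$ and $\underline Q_h(s,a)$ are
$$\frac{\hat\rho_i+b_i+\sum_{t\in N_i^0}\overline V^t_{h+1}(s^t_{h+1})}{n_i}\qquad\text{and}\qquad\frac{\hat\rho_i-b_i+\sum_{t\in N_i^0}\underline V^t_{h+1}(s^t_{h+1})}{n_i},\tag{7}$$
both clipped to the previous interval $[\underline Q_h(s,a),\overline Q_h(s,a)]$.

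> **Algorithm 1: UCBCQ.** For $t=1,\dots,T$:
> 1. Play the policy that is greedy for $\overline Q^t$, with a fixed tie-breaking rule.
> 2. Draw the label $\ell_t$.
> 3. For each stage $i$ that ends with this episode, in order, compute (2)–(4), run (5), and update the tables by (6)–(7).

### 3.3 Regret bound

Let $\varepsilon_h^t=r_h^t+V^\star_{h+1}(s^t_{h+1})-Q_h^\star(s_h^t,a_h^t)$ and $\mathbb V=\sum_t\mathbb E_t\sum_h(\varepsilon_h^t)^2$. We always have $\mathbb V\le4H^2T$ (Lemma 8). The following theorem is proved in Appendix E.

**Theorem 1.** *There is a universal constant $C$ such that, in every environment of Section 2, with probability at least $1-\delta$, UCBCQ satisfies*
$$R^T\le C\min\Big\{L^4\sqrt{Hd\,\mathbb V}+L^6H^4SA\sqrt d,\ \ L^2\sqrt{H^5SAT}\Big\}.$$
*In particular, with $d=SA+S$,*
$$R^T=\tilde O\big(\sqrt{H^3SAT}+H^4(SA)^{3/2}\big).$$

For $S\ge6$, $A\ge2$, $H$ at least of order $\log_AS$ and $T\ge HSA$, every algorithm has expected regret $\Omega(\sqrt{H^3SAT})$ in some fixed MDP (Domingues et al., 2021). Fixed MDPs belong to our class. Taking $\delta=1/T$, its minimax regret is therefore $\tilde\Theta(\sqrt{H^3SAT})$ once $T\ge H^5S^2A^2$.

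**Computational complexity.** The matrices $\Lambda_i$ receive rank-one updates, and only when a stage ends. The total running time is $\tilde O(HAT+H^3S^3A^3)$.

**Linear value functions.** If $Q^\star$ and $V^\star$ are linear in known features (Du et al., 2021), we can take for $d$ the total number of features. The first-order term $\sqrt{H^3dT}$ then depends on $S$ and $A$ only through logarithms.

**Comparison with related techniques.** The control variate in (3) is a reference-advantage decomposition in the spirit of Zhang et al. (2020). Upper and lower tables are also used by Li et al. (2021). Here the control variate only compares episodes from the same stage, which random labels make comparable.

Lazy correction and description-length arguments come from private query release and adaptive data analysis (Hardt and Rothblum, 2010; Blum and Hardt, 2015; Dwork et al., 2015). Multi-level schemes for adaptive queries appear in Nikolov and Tang (2026) and Gribelyuk et al. (2026). We prove the version that we need, in which the answers also steer the collection of data.

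### 3.4 Proof sketch of Theorem 1

The main step is optimism, proved in Appendix D.

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-\delta$, we have $|\hat\rho_i-\rho_i|\le b_i$ for every completed stage, and $\underline Q\le Q^\star\le\overline Q$ at all times.*

To prove it, we show that the total size of the corrections at levels $j$ and beyond halves when $j$ increases by one. The regret bound then takes four steps.

**Step 1: From regret to bonuses.** The stage lengths give the usual Q-learning recursion over $h$, and $R^T=\tilde O(H^3SA+\sum_ib_i)$.

**Step 2: Squared widths.** The same recursion in Euclidean norm bounds the sum of $(G_h^t)^2$ over lead episodes by $\tilde O(H^5SA)$.

**Step 3: Variance proxies.** It follows that $\sum_iW_i=\tilde O(\mathbb V+H^7S^2A^2)$.

**Step 4: Conclusion.** We combine this with $\sum_iw_{ii}=\tilde O(Hd)$ by the Cauchy–Schwarz inequality.

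## 4 A counterexample for the momentum

**Proposition 1.** *Fix the confidence parameter of UCBMQ. For every large enough multiple $T$ of $4$, there is a sequence of deterministic MDPs with $S=A=2$, $H=3$, common rewards and a common $Q^\star$, on which UCBMQ has regret at least $T/8$.*

*Proof.* We first recall the algorithm of Ménard et al. (2021, Section 3.2 and Appendix B). Fix a pair with reward $r$. At its $k$-th visit, let $s_k'$ be the next state and $U_k$ the current optimistic value function at the next step. The functions $U_k$ are non-increasing in $k$ and take values in $[0,H]$. With $B_0=H$, the bias-value function and the estimate are
$$B_k=B_{k-1}+\frac{H+1}{H+k}(U_k-B_{k-1}),\qquad Q_n=r+\frac1n\sum_{k\le n}\big(kB_k-(k-1)B_{k-1}\big)(s'_k).$$
They satisfy $0\le B_n\le\frac1n\sum_{k\le n}U_k$. The agent maximizes an index, equal to $Q_n$ plus a nonnegative bonus. An unplayed action has index $H$. As $T\to\infty$, the bonus is $o(1)$ uniformly over $n\ge T^{1/3}$.

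Take states $\{1,2\}$ and actions $\{a,b\}$. Rewards vanish at steps $1$ and $3$. At step $2$ they equal $1$, except that $r_2(1,b)=1/2$. Whatever the transitions, $Q^\star_3=0$, $Q_2^\star=r_2$ and $Q_1^\star=1$. We use three phases.

- In the first $T/4$ episodes, $s_2=s_3=1$.
- In the next $T/4$ episodes, $s_2=s_3=2$.
- In the last $T/2$ episodes, $s_2=1$, action $a$ leads to $s_3=2$, and action $b$ leads to $s_3=1$.

At step $3$, an action played $n\ge1$ times has index $\operatorname{polylog}(T)/n$. So the optimistic value of a state at that step is $o(1)$ after $\sqrt T$ visits.

Now consider state $1$ at step $2$. The estimate for $b$ is always $1/2+B_n(1)$. Its index is therefore at least $1/2$, and is $1/2+o(1)$ after $T^{2/3}$ plays. In the first phase the index of $a$ is at least $1$. Hence $a$ is played $n=T/4-o(T)$ times in that phase, with $n\le T/4$. Its bias-value function then satisfies $B_n(1)=o(1)$ and $B_n(2)=3$.

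The second phase makes the optimistic value of state $2$ at step $3$ equal to $o(1)$, and leaves $B_n$ unchanged. If $a$ is played $n$ more times in the third phase, then
$$B_{2n}(2)=3\prod_{k=n+1}^{2n}\frac{k-1}{k+3}+o(1)=\frac3{16}+o(1).$$
Telescoping gives $Q_{2n}=1+\frac12B_n(1)+B_{2n}(2)-\frac12B_n(2)=-\frac5{16}+o(1)$, so $a$ is never played again at this state. Thus $b$ is played at least $T/4$ times in the third phase, each time with regret $1/2$. ∎

## 5 Conclusion

We showed that a fixed optimal Q-function suffices for the minimax rate of tabular reinforcement learning. Our analysis leaves three questions open.

**Dependency on $S$.** Our second-order term scales as $(SA)^{3/2}$, whereas that of UCBMQ in a fixed MDP is linear in $SA$. We do not know whether a linear term is possible here.

**Approximate aggregation.** We assume that (1) holds exactly. Regression can amplify violations of it, while Q-learning pays only $O(\epsilon HT)$ for an aggregation error $\epsilon$ (Dong et al., 2019). Can that guarantee be combined with the optimal first-order term?

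**Fully adaptive environments.** The cascade requires that the environment sees past trajectories only through the policies. We do not know whether the same rate holds without this restriction.

# Appendix

## A Notations

Let $\mathcal L$ be the set of lead episodes, and $\chi_h^t(s,a)$ the indicator that episode $t$ visits $(s,a)$ at step $h$. Put
$$g_h^t=\varepsilon_h^t-D_h^t=(\overline Q_h^t-Q_h^\star)(s_h^t,a_h^t)-(\overline V^t_{h+1}-V^\star_{h+1})(s^t_{h+1}).$$
For a stage $i$ of the triple $(h,s,a)$, occupying the interval of episodes $I_i$, define
$$\sigma_i^2=\sum_{t\in I_i}\mathbb E_t\Big[\chi_h^t(s,a)\big((\varepsilon_h^t)^2+M(g_h^t)^2\big)\Big],$$
$$\xi_i=\frac1{\sqrt{W_i}}\sum_{t\in N_i^L}\varepsilon_h^t,\qquad\zeta_i=\frac1{\sqrt{W_i}}\Big(\sum_{t\in N_i^0}g_h^t-\sum_{t\in N_i^L}g_h^t\Big).$$
Since $\rho_i=\sum_{t\in N_i^0}(r_h^t-\varepsilon_h^t)$ and $\langle\psi_i,\theta_h\rangle=\rho_i/\sqrt{W_i}$, definition (3) gives
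$$y_i^L=\langle\psi_i,\theta_h\rangle+\xi_i+\zeta_i.\tag{8}$$
The choice of $L$ implies
$$L\ge28,\qquad e^L\ge L^4(2HSAT/\delta)^{20},\qquad2^{L-2}>HM.\tag{9}$$

## B Preliminaries

The statements of this section are deterministic. Clipping ensures $0\le\underline Q_h\le\overline Q_h\le H-h+1$. Hence $|D_h^t|,|\varepsilon_h^t|\le H$ and $|g_h^t|\le2H$. Since the actions are greedy,
$$(\overline V_h^t-\underline V_h^t)(s_h^t)\le G_h^t.\tag{10}$$
If $\underline Q^t\le Q^\star\le\overline Q^t$, then $g_h^t$ is a number in $[0,G_h^t]$ minus a number in $[0,G_{h+1}^t]$. In that case
$$(g_h^t)^2\le(G_h^t)^2+(G^t_{h+1})^2.\tag{11}$$

**Lemma 2.** *Each triple completes at most $HL$ stages. Hence each step $h$ has at most $M$ completed stages.*

*Proof.* For $n\ge H$ we have $\lfloor n/H\rfloor\ge n/(2H)$. So the $p$-th stage needs at least $(1+\frac1{2H})^{p-1}$ visits, which forces $p\le1+3H\log T\le HL$. ∎

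**Lemma 3.** *For every stage $i$ at step $h$,*
$$\|w_i\|^2\le w_{ii},\qquad\Big|\sum_kw_{ik}\langle\psi_k,\theta_h\rangle-\langle\psi_i,\theta_h\rangle\Big|\le\sqrt{w_{ii}}.$$
*Moreover, $\sum_iw_{ii}\le HdL$.*

*Proof.* Let $\lambda=1/(2SAH^2)$, so that $\lambda\|\theta_h\|^2\le1$. First,
$$\|w_i\|^2=\psi_i^\top\Lambda_i^{-1}(\Lambda_i-\lambda I)\Lambda_i^{-1}\psi_i\le w_{ii}.$$
The second quantity equals $\lambda|\psi_i^\top\Lambda_i^{-1}\theta_h|$, which is at most $\sqrt{w_{ii}}\sqrt\lambda\|\theta_h\|$.

Finally, with $\Lambda_i^-=\Lambda_i-\psi_i\psi_i^\top$,
$$w_{ii}=1-\frac{\det\Lambda_i^-}{\det\Lambda_i}\le\log\frac{\det\Lambda_i}{\det\Lambda_i^-}.$$
Over the stages at step $h$, these terms telescope to at most $d\log(1+\lambda^{-1}\sum_i\|\psi_i\|^2)$, because all $\psi_i$ lie in $\Theta_h$. Since $\|\psi_i\|^2\le2n_i^2/F$ and $\sum_in_i\le T$, this is at most $d\log(1+T^2)\le dL$. ∎

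**Lemma 4.** *Just after (5) is performed for stage $i$:*

*(a) $|\langle u_i,y^1+\sum_jc^j-y^L\rangle|\le(L-1)\tau$;*

*(b) if $\langle c^j,x^j\rangle\le\alpha\|c^j\|$, then $\sum_{k\le i}|m_k^j|\le\alpha^2/\tau^2$.*

*Proof.* After the update, $|\langle u_i,x^j-c^j\rangle|<\tau$. Summing over $j$ gives (a).

For (b), consider $\Phi=2\langle c^j,x^j\rangle-\|c^j\|^2$, which starts at zero. At stage $k$, let $z=\langle u_k,x^j-c^j\rangle$ before the update, and let $m=m_k^j$. Rounding toward zero gives $mz\ge\tau m^2$. So $\Phi$ increases by
$$2\tau mz-\tau^2m^2\ge\tau^2m^2\ge\tau^2|m|.$$
After stage $i$, the hypothesis gives $\Phi\le2\alpha\|c^j\|-\|c^j\|^2\le\alpha^2$. ∎

## C Concentration events

### C.1 Martingale events

**Lemma 5.** *Outside an event of probability at most $9LH^2SAT^3e^{-L}$, every completed stage $i$, at step $h$, satisfies*
$$\sigma_i^2\le4L\sum_{t\in N_i^0}\big((\varepsilon_h^t)^2+M(g_h^t)^2\big)+20MH^2L^2,\tag{12}$$
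$$W_i(x_i^j)^2\le18L\sigma_i^2+4H^2L^2\quad\text{for all }j\in[L-1],\tag{13}$$
$$W_i\zeta_i^2\le9L\sigma_i^2/M+16H^2L^2,\tag{14}$$
$$\Big|\sum_{t\in N_i^0}\varepsilon_h^t\Big|\le H\sqrt{2Ln_i},\tag{15}$$
*and in addition*
$$\sum_{t\in\mathcal L}\sum_h(\varepsilon_h^t)^2\le2\mathbb V+H^3L,\qquad R^T\le4L\Big(\sum_{t\in\mathcal L}\sum_h\Delta_h^t+H^2L\Big).\tag{16}$$

*Proof.* Write $\mathbf 1_j=\mathbf 1\{\ell_t=j\}$. The label is independent of the past and of trajectory $t$, and $L+1\le2L$.

Fix a triple and a deterministic interval of episodes. Dropping indices, we apply:

- Lemma 7(i) to $\mathbf 1_0\chi(\varepsilon^2+Mg^2)\in[0,5MH^2]$;
- Lemma 7(ii) to $(\mathbf 1_{j+1}-\mathbf 1_j)\chi D$, using $D^2\le2\varepsilon^2+2g^2$;
- Lemma 7(ii) to $(\mathbf 1_0-\mathbf 1_L)\chi g$.

The last two sequences are centered because the labels are uniform. A union bound over triples and intervals gives (12)–(14), with failure probability at most $5LHSAT^3e^{-L}$.

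For (15), fix a triple and the rank of a stage among the stages of this triple. Its prescribed length is then deterministic. Revealing each label before its episode, (1) shows that the sum is a martingale with at most that many predictably selected increments, each bounded by $H$. Azuma's inequality and a union bound give failure probability at most $2HMe^{-L}$.

For (16), apply Lemma 7(i) to $\mathbf 1_0\sum_h\varepsilon_h^2\in[0,H^3]$ and to $\mathbf 1_0\sum_h\Delta_h\in[0,H^2]$. ∎

### C.2 Runs with prescribed corrections

Realize trajectory $t$ as a measurable function of $(\pi^1,\dots,\pi^t)$ and a seed $\omega_t$, where all seeds and labels are independent.

Fix $j\in[L-1]$ and a deterministic integer array $\mathbf m=(m_k^l)$, indexed by $k\le HM$ and $j\le l\le L-1$. The *$(j,\mathbf m)$-run* uses the same seeds and labels as the actual run. At levels $l\ge j$, it reads the integers in (5) from $\mathbf m$ instead of computing them. All other definitions are unchanged.

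**Lemma 6.** *Outside an event of probability at most $4L^2HMe^{-L}$, the following holds for all $j$, all $i$, and all $\mathbf m$ with $B=\|\mathbf m\|_1\le HM$. Suppose that the $(j,\mathbf m)$-run completes stage $i$ and has $\sigma_k^2\le W_k$ for all $k\le i$. Then in this run, just after stage $i$,*
$$|\langle c^l,x^l\rangle|\le3\sqrt{(B+1)L}\,\|c^l\|\quad\text{for }j<l<L,\qquad|\langle u_i,\xi\rangle|\le3\sqrt{(B+1)L}.$$

*Proof.* Fix $j$, $\mathbf m$ and $i$. Let $\mathcal G_j$ be generated by the variables $\min(\ell_t,j+1)$ and the seeds of the episodes with $\ell_t\le j$.

The $(j,\mathbf m)$-run updates its tables using only the lead episodes and $y^1,\dots,y^j$. By induction on $t$, its tables, policies, stages, and all its $W_k$, $u_k$ and $c^l$ are $\mathcal G_j$-measurable. So are the laws of its trajectories, and hence the $\sigma_k^2$.

Condition on $\mathcal G_j$, and assume the hypothesis of the lemma, which is $\mathcal G_j$-measurable. The episodes with $\ell_t>j$ are now independent. Each has its prescribed trajectory law, and an independent label uniform on $\{j+1,\dots,L\}$.

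Let $u$ be a $\mathcal G_j$-measurable vector supported on $[i]$ with $\|u\|\le1$. Set $\alpha_h^t=u_k/\sqrt{W_k}$ if $t$ lies in a stage $k\le i$ of the triple $(h,s_h^t,a_h^t)$, and $\alpha_h^t=0$ otherwise. Here $u_k$ denotes the $k$-th coordinate of $u$. For $j<l<L$,
$$\langle u,x^l\rangle=\sum_{t:\ell_t>j}(\mathbf 1_{l+1}-\mathbf 1_l)\sum_h\alpha_h^tD_h^t,\qquad\langle u,\xi\rangle=\sum_{t:\ell_t>j}\mathbf 1_L\sum_h\alpha_h^t\varepsilon_h^t.$$
Both are sums of independent centered variables. The first is centered by the symmetry of the labels, and the second by (1).

The $H$ triples visited in an episode belong to distinct stages, so $\sum_h(\alpha_h^t)^2\le1/F$. Each summand is therefore bounded by $H^{3/2}/\sqrt F$.

By (1), the variables $\alpha_h^t\varepsilon_h^t$ are orthogonal across $h$. With the Cauchy–Schwarz inequality for the terms in $g$, this gives
$$\mathbb E_t\Big(\sum_h\alpha_h^tD_h^t\Big)^2\le2\,\mathbb E_t\sum_h(\alpha_h^t)^2\big((\varepsilon_h^t)^2+H(g_h^t)^2\big).$$
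The same bound holds with $\varepsilon$ in place of $D$. Since $H\le M$, each of the two sums has variance at most $2\sum_ku_k^2\sigma_k^2/W_k\le2$.

Let $z=(B+1)L\le2HML$, so that $zH^3/F\le1$. By Lemma 7(iii), each sum exceeds $3\sqrt z$ in absolute value with probability at most $2e^{-z}$. We apply this to the first sum with $u=c^l/\|c^l\|$ when $c^l\ne0$, and to the second with $u$ equal to the direction $u_i$ of stage $i$.

At most $(2LHM)^B$ arrays have norm $B$. By (9), the total failure probability is at most
$$L^2HM\sum_{B\ge0}(2LHM)^B\,2e^{-(B+1)L}\le4L^2HMe^{-L}.\qquad∎$$

### C.3 The favorable event

Let $\mathcal E$ be the event on which the conclusions of Lemmas 5 and 6 hold. By (9),
$$\mathbb P(\mathcal E^c)\le13L^3H^2SAT^3e^{-L}\le\delta.$$

## D Optimism

*Proof of Lemma 1.* We work on $\mathcal E$ and use induction on the stages. The initial tables enclose $Q^\star$. Suppose they do so until stage $i$, at step $h$, is processed.

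**The variance proxies are valid.** We have $\varepsilon^2+Mg^2\le3(D^2+Mg^2)$. So (11) and (12) give $\sigma_k^2\le W_k$ for all $k\le i$. Since $W_k\ge F$, inequalities (13) and (14) yield
$$(x_k^j)^2\le19L,\qquad\zeta_k^2\le10L/M\qquad\text{for }k\le i.\tag{17}$$

**The last level is never corrected.** Let
$$B_j=\sum_{l=j}^{L-1}\sum_{k\le i}|m_k^l|,$$
which is a non-increasing sequence of integers. By (17), Lemma 4(b) applies at every level with $\alpha^2=19LHM$. Hence $B_1\le19L^2HM/\tau^2\le HM$.

For a given $j$, let $\mathbf m$ contain the actual integers $m_k^l$ for $l\ge j$ and $k\le i$, and zeros for $k>i$. The $(j,\mathbf m)$-run coincides with the actual run through stage $i$, and $\|\mathbf m\|_1=B_j\le HM$. Lemma 6 holds for all arrays simultaneously, so it applies to this one.

We can thus use Lemma 4(b) with $\alpha^2=9L(B_j+1)$ at every level $l>j$. For $j\le L-2$, this gives
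$$B_{j+1}\le\frac{9L^2(B_j+1)}{\tau^2}=\frac{B_j+1}4.$$
Since the $B_j$ are integers, $B_{j+1}\le B_j/2$. By (9), $B_{L-1}=0$. Applying Lemma 6 with $j=L-1$ and $\mathbf m=0$, we obtain
$$|\langle u_i,\xi\rangle|\le3\sqrt L.\tag{18}$$

**The estimate is accurate.** The vector $w_i$ has at most $M$ nonzero coordinates, so (17) gives $|\langle u_i,\zeta\rangle|\le4\sqrt L$. Combining this with (8), (18), Lemma 3 and Lemma 4(a),
$$\Big|\big\langle w_i,y^1+\textstyle\sum_jc^j\big\rangle-\dfrac{\rho_i}{\sqrt{W_i}}\Big|\le\sqrt{w_{ii}}\,\big((L-1)\tau+7\sqrt L+1\big)\le6L^2\sqrt{w_{ii}}.$$
So the first pair in (6) defines a valid interval for $\rho_i$. The second does too, by (15). Therefore $|\hat\rho_i-\rho_i|\le b_i$.

Finally, $n_iQ_h^\star(s,a)=\rho_i+\sum_{t\in N_i^0}V^\star_{h+1}(s^t_{h+1})$. Hence the two numbers in (7) enclose $Q_h^\star(s,a)$. Clipping them to an interval that contains $Q_h^\star(s,a)$ preserves this property. ∎

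## E Proof of the regret bound

*Proof of Theorem 1.* We work on $\mathcal E$. Let $\mathcal I_h$ be the set of completed stages at step $h$. By Lemma 1, (7) and (10), the tables just after a stage $i$ of the triple $(h,s,a)$ satisfy
$$n_i(\overline Q_h-Q_h^\star)(s,a)\le2b_i+\sum_{t\in N_i^0}(\overline V^t_{h+1}-V^\star_{h+1})(s^t_{h+1}),\tag{19}$$
$$n_i(\overline Q_h-\underline Q_h)(s,a)\le2b_i+\sum_{t\in N_i^0}G^t_{h+1}.\tag{20}$$
These entries remain in force for at most $(1+1/H)n_i$ lead visits. At most $HSA$ lead visits at step $h$ belong to the first stage of their triple. The sets $N_i^0$ for $i\in\mathcal I_h$ are disjoint.

**Step 1: From regret to bonuses.** Let $E_h=\sum_{t\in\mathcal L}(\overline V_h^t-V_h^\star)(s_h^t)$. All its terms are nonnegative, and $E_{H+1}=0$. Since the actions are greedy, (19) gives
$$E_h+\sum_{t\in\mathcal L}\Delta_h^t=\sum_{t\in\mathcal L}(\overline Q_h^t-Q_h^\star)(s_h^t,a_h^t)\le H^2SA+\Big(1+\frac1H\Big)\Big(2\sum_{i\in\mathcal I_h}b_i+E_{h+1}\Big).$$
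Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The $E_h$ telescope, and $(1+1/H)^H\le3$. With (16), we get
$$R^T\le4L\Big(3H^3SA+6\sum_ib_i+H^2L\Big).\tag{21}$$

**Step 2: Squared widths.** Let $\Gamma_h=\big(\sum_{t\in\mathcal L}(G_h^t)^2\big)^{1/2}$. By (20) and Jensen's inequality,
$$\Gamma_h^2\le H^3SA+\Big(1+\frac1H\Big)\sum_{i\in\mathcal I_h}\sum_{t\in N_i^0}\Big(\frac{2b_i}{n_i}+G^t_{h+1}\Big)^2.$$
By (6), $b_i^2/n_i\le2H^2L$, and by Lemma 2, $|\mathcal I_h|\le M$. Minkowski's inequality then gives
$$\Gamma_h\le\sqrt{H^3SA}+\sqrt{1+1/H}\,\big(\sqrt{8H^2LM}+\Gamma_{h+1}\big).$$
Unrolling from $\Gamma_{H+1}=0$ and using $H^3SA\le H^2LM$,
$$\Gamma_h^2\le e(1+\sqrt8)^2H^4LM\le40H^4LM.\tag{22}$$

**Step 3: Variance proxies.** We use $D^2\le2\varepsilon^2+2g^2$ and (11), followed by (16) and (22):
$$\sum_iW_i\le HMF+24L\sum_{t\in\mathcal L}\sum_h(\varepsilon_h^t)^2+72LM\sum_h\Gamma_h^2\le48L\,\mathbb V+3000H^5M^2L^2.$$

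**Step 4: Conclusion.** By the first width in (6), the Cauchy–Schwarz inequality and Lemma 3,
$$\sum_ib_i\le6L^2\Big(HdL\sum_iW_i\Big)^{1/2}\le42L^3\sqrt{Hd\,\mathbb V}+330L^{9/2}H^4SA\sqrt d.$$
Inserting this in (21) proves the first bound.

By the second width in (6) and $\sum_in_i\le HT$,
$$\sum_ib_i\le H\sqrt{2L\cdot HM\cdot HT}=L\sqrt{2H^5SAT}.$$
If $T\ge HSA$, then $H^3SA\le\sqrt{H^5SAT}$ and (21) gives the second bound. Otherwise it follows from $R^T\le HT\le\sqrt{H^3SAT}$. ∎

## F Technical lemmas

The following deviation inequalities are standard.

**Lemma 7.** *Let $(X_t)$ be an adapted sequence of at most $T$ variables. Let $\mu$ and $v$ be the sums of their conditional means and conditional second moments.*

*(i) If $0\le X_t\le b$, each of the inequalities $\mu\le2\sum_tX_t+2bL$ and $\sum_tX_t\le2\mu+bL$ fails with probability at most $e^{-L}$.*

*(ii) If $|X_t|\le b$ and the conditional means vanish, then $(\sum_tX_t)^2\le9Lv+4b^2L^2$ fails with probability at most $4Te^{-L}$.*

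*(iii) If the variables in (ii) are also independent, then for $z>0$, $|\sum_tX_t|\le\sqrt{2vz}+bz$ fails with probability at most $2e^{-z}$.*

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp((\mu/2-\sum_tX_t)/b)$ and $\exp((\sum_tX_t-2\mu)/b)$ have expectation at most one. Markov's inequality gives (i).

Similarly, $e^y\le1+y+y^2$ on $[-1,1]$. Hence $|\sum_tX_t|\le\lambda v+L/\lambda$ for all $\lambda\in\{2^{-k}/b:0\le k\le T\}$, except with probability $2(T+1)e^{-L}$. If $v\le Lb^2$, the choice $\lambda=1/b$ gives the bound $2bL$. Otherwise, since $v\le Tb^2$, some grid point lies between $\frac12\sqrt{L/v}$ and $\sqrt{L/v}$, and it gives $3\sqrt{Lv}$. This proves (ii).

Part (iii) is Bernstein's inequality. ∎

**Lemma 8.** *Under every consistent law, $\mathbb E\sum_h\varepsilon_h^2\le4H^2$.*

*Proof.* Write $V_h=V_h^\star(s_h)$ and $Q_h=Q_h^\star(s_h,a_h)$. By (1),
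$$\mathbb E\varepsilon_h^2=\mathbb E\big[(r_h+V_{h+1})^2-Q_h^2\big]\le2H+\mathbb E\big[V_{h+1}^2-V_h^2\big]+2H\,\mathbb E\Delta_h.$$
Sum over $h$. The middle terms telescope to a nonpositive number, and $\mathbb E\sum_h\Delta_h=\mathbb E[V_1-\sum_hr_h]\le H$. ∎
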